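# Lower bounds on minimizer displacement for linear zeroth-order gradient estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a zero of the mean gradient estimate can lie from the minimizer of an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^d$, $d\ge2$. For ball smoothing with radius $\gamma$, the worst-case distance is
$$
\bigl(1-O(1/d)\bigr)\,\frac{\kappa-1}{2\sqrt\kappa}\,\gamma,\qquad \kappa=L/\mu .
$$
We then classify all estimates that are linear in the function values, are exact on affine functions, and use bounded offsets and integrable weights chosen independently of the objective. As $\kappa\to\infty$, each such estimate has worst-case distance of order either $\sqrt\kappa\,\gamma$ or $\kappa\gamma$. The first case occurs exactly when the estimate averages the gradient against a kernel, possibly signed, with nonnegative integrals along rays. Finite stencils, random-sign directions and estimates exact on cubics all fall in the second case. In this limit, and at equal total weight, no linear estimate improves on ball smoothing by more than a factor $(1-1/d)^{-2}$. For fixed $d$ and large $\kappa$, the best symmetric two-point estimate with $n\ge d$ unit directions has worst-case distance of order $(\sqrt\kappa+\kappa n^{-2/(d-1)})\gamma$.

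## 1 Introduction

Consider minimizing a convex function $f(x)=\mathbb E_\xi F(x,\xi)$ from function values. A standard tool is the two-point estimate
$$
\frac{d}{2\gamma}\,[F(x+\gamma e,\xi)-F(x-\gamma e,\xi)]\,e. \tag{1}
$$
When $e$ is uniform on the unit sphere, its mean is the gradient of the ball average $f_\gamma$ (Flaxman et al., 2005). A method driven by (1) is therefore drawn to the minimizer of $f_\gamma$.

Dorn et al. (2026) build an adaptive accelerated method on (1). They observe that smoothing interferes with guarantees stated in terms of the initial distance $R$ to a minimizer. For a family of nonsmooth functions in the plane, the distance to the smoothed minimizer exceeds every fixed multiple of $R+\gamma$. Their analysis avoids this distance by using an affine lower model of $f$, with a correction of order $\min\{M\gamma,L\gamma^2\}$, where $M$ is the Lipschitz constant. Their example does not address smooth objectives or other estimates.

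Many other estimates are in use. They include coordinate differences, random signs (Spall, 1992), cube averages (Gupal, 1977), $\ell_1$ randomization (Akhavan et al., 2022), and higher-order kernels (Polyak and Tsybakov, 1990; Bach and Perchet, 2016; Loginov et al., 2026). They are usually compared by variance and by the norm of the gradient error (Berahas et al., 2022).

Two upper bounds on the displacement of the minimizer are standard. A gradient error of order $L\gamma$ gives $O(\kappa\gamma)$. For smoothing by a probability kernel, the value bias of order $L\gamma^2$ (Nesterov and Spokoiny, 2017) gives $O(\sqrt\kappa\,\gamma)$. Hu et al. (2016) treat gradient bias and value bias as two abstract oracle types. Coordinate differences are known to be unreliable on nonsmooth functions; Khan and Yuan (2020) study their limit as $\gamma\to0$. Lower bounds for smoothing nonconvex functions appear in Kornowski and Shamir (2022) and Kornowski (2026). These results do not say which of the two displacement bounds is correct for a given estimate.

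This leads to the question: *How far does smoothing move the minimizer of a smooth objective, and can a different linear estimate move it less?*

**Results and contributions.**

1. **Sharp displacement under smoothing.** For every $\kappa$, we determine the worst-case displacement under ball and Gaussian smoothing within a factor $1+O(1/d)$. One function gives the lower bound at all radii (Theorem 3.1).
2. **Classification of linear estimates.** For $d\ge2$, every estimate satisfying Assumption 2.2 has displacement of order $\sqrt\kappa\,\gamma$ or $\kappa\gamma$ as $\kappa\to\infty$. The first order is equivalent to a positivity condition along rays, and also to an affine lower model of the kind used by Dorn et al. (Theorem 4.1). Among estimates supported on the unit sphere, only theirs satisfies this condition (Corollary 4.2).
3. **Lower bounds uniform over estimates.** At fixed dimension and total weight, the order $\sqrt\kappa$ persists even if the estimate is tuned to $\kappa$ (Theorem 5.1). Attaining it with (1) takes on the order of $\kappa^{(d-1)/4}$ distinct directions (Theorem 5.2).
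4. **Evaluation errors.** With value errors up to $\Delta$ and large $\kappa$, every fixed linear estimate has worst-case distance at least of order $(d\kappa)^{1/4}\sqrt{\Delta/\mu}$, at every radius (Corollary 6.1).

Table 1 collects the bounds.

**Table 1.** Worst-case displacement divided by $\gamma$, for $d\ge2$. Here $\beta_d=(d-1)(d-2)/(4d^2)$.

| Estimate | Displacement | Conditions |
|---|---|---|
| Uniform directions (Dorn et al.) | Unbounded | Nonsmooth convex, $d=2$ |
| Uniform directions, Thm. 3.1 | Between $\frac{d-1}{d+1}\cdot\frac{\kappa-1}{2\sqrt\kappa}$ and $\frac{\kappa-1}{2\sqrt\kappa}$ | All $\kappa$ |
| Random signs, Thm. 5.2 | At least $\beta_d(\kappa-1)$ | All $\kappa$, $d\ge3$ |
| Coordinate directions, Thm. 5.2 | At least $\beta_d\sqrt d\,(\kappa-1)$ | All $\kappa$, $d\ge3$ |
| Best $n$ directions, Thm. 5.2 | $\Theta_d(\sqrt\kappa+\kappa n^{-2/(d-1)})$ | $n\ge d$, large $\kappa$ |
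| Exact on cubics, Cor. 4.2 | $\Theta(\kappa)$ | Fixed estimate, $\kappa\to\infty$ |
| Total weight at most $V$, Thm. 5.1 | At least $(1-o(1))\frac{(d-1)^2}{2dV}\sqrt\kappa$ | Fixed $d,V$; $\kappa\to\infty$ |

**Organization.** Section 2 defines the model, and Section 3 treats smoothing by probability kernels. Section 4 gives the classification and Section 5 the uniform lower bounds. Section 6 adds evaluation errors and discusses scope. The proofs are in the appendices.

## 2 Problem and estimator model

Let $\mathbb B$ be the closed Euclidean unit ball. We call a function $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 2.1 (Population).** The dimension is $d\ge2$. Unless stated otherwise, $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. Its minimizer is $x^\star$, and $\kappa=L/\mu$.

A linear estimate has the form $\gamma^{-1}\sum_iF(x+\gamma U_i,\xi)W_i$. The offsets $U_i\in\mathbb B$ and weights $W_i\in\mathbb R^d$ may be random, but are independent of $\xi$ and of the objective. The mean of the estimate is determined by the vector measure $\nu(A)=\mathbb E\sum_iW_i\mathbf 1\{U_i\in A\}$. We identify the estimate with this measure.

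**Assumption 2.2 (Linear estimates).** The measure $\nu$ is an $\mathbb R^d$-valued Borel measure on $\mathbb B$ with finite Euclidean total variation $\|\nu\|$, called its total weight. The mean estimate
$$
G_\gamma f(x)=\frac1\gamma\int f(x+\gamma u)\,\nu(du)
$$
equals $\nabla f(x)$ whenever $f$ is affine.

We write $G=G_1$. Exactness gives $d=\int\langle u,\nu(du)\rangle\le\|\nu\|$. The estimate (1) satisfies Assumption 2.2, with $\|\nu\|=d$, for every law of the unit vector $e$ such that $d\,\mathbb E[ee^\top]=I$.

The *displacement* of an estimate is
$$
\rho_\nu(\kappa)=\sup\bigl\{\|x-x^\star\|/\gamma:\ f\in\mathcal F_{\mu,L},\ G_\gamma f(x)=0\bigr\}.
$$
By rescaling, it depends on $\mu,L,\gamma$ only through $\kappa$.

## 3 Distance to a smoothed minimizer

Let $U=(U_1,Y)\in\mathbb R\times\mathbb R^{d-1}$ have mean zero and a finite second moment. Put $f_\gamma(x)=\mathbb Ef(x+\gamma U)$, and let $x^\gamma$ minimize $f_\gamma$.

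**Theorem 3.1 (Sharp displacement).** Suppose $(U_1,-Y)$ has the same law as $U$. For every $\kappa\ge1$ and $\gamma>0$,
$$
\frac{\kappa-1}{2\sqrt\kappa}\,\mathbb E\|Y\|
\;\le\;\sup_{f\in\mathcal F_{\mu,L}}\frac{\|x^\gamma-x^\star\|}{\gamma}
\;\le\;\frac{\kappa-1}{2\sqrt\kappa}\,\bigl(\mathbb E\|U\|^2\bigr)^{1/2}.
$$
The lower bound holds at every radius for the single function
$$
f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,C)^2,\qquad
C=\{(x_1,y):\|y\|\le x_1/\sqrt\kappa\}. \tag{2}
$$
Appendix B contains the proof.

For the uniform law on $\mathbb B$, we have $\mathbb E\|Y\|\ge(d-1)/(d+1)$ and $\mathbb E\|U\|^2\le1$. For the standard Gaussian law, $\mathbb E\|Y\|\ge(d-1)/\sqrt d$ and $\mathbb E\|U\|^2=d$.

The upper bound follows the approach used to locate the minimizer of a sum of different functions (Hendrickx and Rabbat, 2020; Zamani et al., 2024). The lower bound shows that translates of one function already come within the stated factor of it.

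Without strong convexity, one analytic function suffices to make $\|x^\gamma-x^\star\|/\gamma$ unbounded. Take $f(x)=x_1^4+x_2^2/(3+x_1)$, minimized over $[-1,1]^2$, with ball smoothing and $\gamma\le1$. It is convex for $x_1>-3$, its unique minimizer is $0$, and
$$
\partial_1f_\gamma(x)\le4(x_1+\gamma)^3-\gamma^2/100 .
$$
A constrained minimizer of $f_\gamma$ has $x_1=1$ or $\partial_1f_\gamma\ge0$. In both cases $x_1\ge(\gamma^2/400)^{1/3}-\gamma$.

## 4 Classification of linear estimates

We call $\nu$ *ray-positive* if there is an integrable function $k$, vanishing outside $\mathbb B$, with the following two properties. First,
$$
\int\phi\,d\nu=\int k(u)\nabla\phi(u)\,du\qquad\text{for all }\phi\in C^1(\mathbb R^d). \tag{3}
$$
Second, for every unit vector $v$,
$$
K_v(x):=\int_0^\infty k(x+tv)\,dt\ge0\qquad\text{for almost every }x. \tag{4}
$$
Equation (3) says that $\nu=-Dk$ in the sense of distributions. Together with Assumption 2.2, it forces $\int k=1$.

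Nonnegative kernels satisfy (4), so averages over balls, cubes and $\ell_1$ balls are ray-positive. Some signed kernels also qualify. For example, let $k$ be a positive multiple of $\mathbf 1_{\mathbb B}-\frac32\mathbf 1_{\mathbb B/2}$. A ray meeting the inner ball spends length at most $1$ there and then length at least $1/2$ in the outer shell, so (4) holds.

**Theorem 4.1 (Two possible orders).** Under Assumptions 2.1 and 2.2, the following are equivalent.

- (a) The estimate is ray-positive.
- (b) There is $C<\infty$ such that, for every convex $f:\mathbb R^d\to\mathbb R$, all $x,z$ and all $\gamma>0$,
$$
f(z)\ge f(x)+\langle G_\gamma f(x),z-x\rangle-C\min\{M\gamma,L\gamma^2\}. \tag{5}
$$
Here $M,L\in[0,\infty]$ are the Lipschitz constants of $f$ and $\nabla f$.
- (c) $\rho_\nu(\kappa)=O(\sqrt\kappa)$ as $\kappa\to\infty$.
- (d) $\liminf_{\kappa\to\infty}\rho_\nu(\kappa)/\kappa=0$.

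If these conditions hold, then $\rho_\nu(\kappa)=\Theta(\sqrt\kappa)$. Otherwise $\rho_\nu(\kappa)=\Theta(\kappa)$. The constants depend on $\nu$. Appendix C.1 contains the proof.

**Corollary 4.2 (Standard estimates).** We have $\rho_\nu(\kappa)=\Theta(\kappa)$ in each of the following cases.

1. The measure $\nu$ has finite support.
2. The measure $\nu$ is supported on the unit sphere and differs from that of (1) with uniform directions.
3. The estimate is exact on cubic polynomials.

The third case is an order barrier, similar in spirit to Godunov's (1959) for monotone schemes. A linear estimate with the lower model (5) cannot also cancel the second-order bias.

Estimates that are not ray-positive also fail in objective value. Call a zero of $G_\gamma f$ *attracting* if the Jacobian there has a positive definite symmetric part. Descent along $G_\gamma f$ with a small constant step converges to such a zero from every nearby point.

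**Proposition 4.3 (Spurious attracting zeros).** Suppose $\nu$ is not ray-positive. There is $c_\nu>0$ such that, for all $\gamma,M,R>0$, some convex $M$-Lipschitz $f$ has an attracting zero of $G_\gamma f$ at the origin and
$$
f(0)-\min_{R\mathbb B}f\ge c_\nu MR .
$$
For every $L>0$, the same holds for some convex $L$-smooth $f$, with gap at least $c_\nu L\gamma R$. Appendix C.3 contains the proof.

The first gap does not decrease with $\gamma$. For a ray-positive estimate, (5) bounds the two gaps by $CM\gamma$ and $CL\gamma^2$.

## 5 Lower bounds uniform over estimates

Theorem 4.1 fixes the estimate before $\kappa$ grows. We now let the estimate depend on $\kappa$. A normalization is needed, because shrinking the offsets reduces $\rho_\nu$ while increasing $\|\nu\|$ by the same factor.

**Theorem 5.1 (Near-optimality of ball smoothing).** Fix $d\ge2$ and $V\ge d$. Then
$$
\liminf_{\kappa\to\infty}\ \inf_{\|\nu\|\le V}\frac{\rho_\nu(\kappa)}{\sqrt\kappa}
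\;\ge\;\Bigl(1-\frac1d\Bigr)^2\frac{d}{2V},
$$
where the infimum runs over estimates satisfying Assumption 2.2. Averaging over the ball $(d/V)\mathbb B$ has total weight $V$ and satisfies $\rho_\nu(\kappa)\le\frac d{2V}\sqrt\kappa$ for all $\kappa$. Appendix D.1 contains the proof.

For (1) with finitely many directions, the linear growth has explicit constants.

**Theorem 5.2 (Finitely many directions).** Consider (1) with a random unit vector $e$ satisfying $d\,\mathbb E[ee^\top]=I$.

1. If $e$ takes at most $n$ values, then for every $\kappa\ge1$,
$$
\rho_\nu(\kappa)\ge\frac{\kappa-1}{2^{10}\sqrt d\,(32n)^{2/(d-1)}} .
$$
2. There is $\kappa_d<\infty$ such that, for $n\ge d$ and $\kappa\ge\kappa_d$, the infimum of $\rho_\nu(\kappa)$ over laws with at most $n$ values is $\Theta_d(\sqrt\kappa+\kappa n^{-2/(d-1)})$.
3. Let $\beta_d=(d-1)(d-2)/(4d^2)$. If $e$ is uniform on $\{\pm d^{-1/2}\}^d$, then $\rho_\nu(\kappa)\ge\beta_d(\kappa-1)$. If $e$ is a uniform coordinate vector, then $\rho_\nu(\kappa)\ge\beta_d\sqrt d\,(\kappa-1)$.

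Appendix D.2 contains the proof.

Since $\beta_d\to1/4$, high dimension does not make random signs behave like uniform directions. For $\kappa>1$, their displacement is larger by a factor of at least $2\beta_d\sqrt\kappa$.

## 6 Distance and corruption tradeoffs

With exact values, the displacement can be made small by decreasing $\gamma$. Evaluation errors remove this option. As in Dorn et al. (2026), let the oracle add a fixed Borel function $\delta$ with $\|\delta\|_\infty\le\Delta$, where $\Delta>0$. Define the sensitivity of the estimate and its worst-case distance at the best radius by
$$
s(\nu)=\sup_{\|\delta\|_\infty\le1}\Bigl\|\int\delta\,d\nu\Bigr\|,
$$
$$
\mathcal D_\nu=\inf_{\gamma>0}\ \sup\bigl\{\|x-x^\star\|:\ f\in\mathcal F_{\mu,L},\ \|\delta\|_\infty\le\Delta,\ G_\gamma(f+\delta)(x)=0\bigr\}.
$$
Let $c_d=d\,\mathbb E|v_1|$ for a uniform unit vector $v$. It satisfies $\sqrt{d/3}\le c_d\le\sqrt d$.

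**Corollary 6.1 (Distance at the best radius).** Every linear estimate satisfies
$$
\sqrt{\rho_\nu(\kappa)s(\nu)\Delta/\mu}\;\le\;\mathcal D_\nu\;\le\;2\sqrt{\rho_\nu(\kappa)s(\nu)\Delta/\mu}.
$$
Consequently, for every fixed estimate,
$$
\liminf_{\kappa\to\infty}\frac{\mathcal D_\nu}{\kappa^{1/4}\sqrt{\Delta/\mu}}\ge\Bigl(1-\frac1d\Bigr)\sqrt{c_d/2}.
$$
Uniform directions give $\mathcal D_\nu\le\sqrt{2c_d}\,\kappa^{1/4}\sqrt{\Delta/\mu}$. An estimate that is not ray-positive has $\mathcal D_\nu=\Theta(\sqrt{\kappa\Delta/\mu})$ as $\kappa\to\infty$. Appendix E contains the proof.

### 6.1 Reading the lower bounds

The distance obstruction of Dorn et al. extends to smooth objectives and to every linear estimate. Their estimate is nearly the best one in this respect, and their affine model is available exactly for ray-positive estimates. Their guarantees on objective values are unaffected.

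Our bounds concern zeros of the mean estimate. They are not oracle lower bounds for arbitrary methods, such as those of Pasechnyuk-Vilensky et al. (2026) for objective accuracy. Indeed, any global minimizer of $f+\delta$ is within $2\sqrt{\Delta/\mu}$ of $x^\star$. The factor $\kappa^{1/4}$ is thus a cost of using one linear estimate, with a radius that may depend on $\mu,L,\Delta$ but not on $f$. Estimates that adapt their shape to the objective are not covered.

The proof of Theorem 5.1 uses compactness and gives no explicit threshold for $\kappa$. An explicit threshold, the exact constant in fixed dimension, and an extension of Theorem 5.2(2) to arbitrary $n$-point stencils remain open.

### AI use statement

This paper, including its proofs, was written by an AI system.

## Appendix A. Preliminary bounds

For a unit vector $v$, let $P_v$ be the orthogonal projection onto $v^\perp$. The Moreau envelope $\min_z\{\phi(z)+\frac12\|\cdot-z\|^2\}$ of a closed proper convex function $\phi$ is convex and $1$-smooth. In particular, so is half the squared distance to a closed convex set.

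For the cone $C_\theta=\{(x_1,y):\|y\|\le\theta x_1\}$ with $\theta>0$, planar geometry gives
$$
H_\theta(x):=\tfrac12\operatorname{dist}(x,C_\theta)^2=
\begin{cases}
\dfrac{(\|y\|-\theta x_1)_+^2}{2(1+\theta^2)},&x_1\ge-\theta\|y\|,\\[2mm]
\frac12\|x\|^2,&x_1\le-\theta\|y\|.
\end{cases} \tag{6}
$$
Subtracting the tangent plane at $x$ shows that every $L$-smooth $h$ satisfies
$$
\|Gh(x)-\nabla h(x)\|\le L\|\nu\|/2. \tag{7}
$$

Put $m_\nu=\frac12\int\|u\|^2\nu(du)$. Then $\|m_\nu\|\le\|\nu\|/2$, and $m_\nu=0$ for (1). Define the *defect*
$$
\omega(\nu)=\sup\bigl\{-\langle v,Gh(0)\rangle:\ \|v\|=1,\ h\text{ convex and $1$-smooth},\ \partial_vh\ge0\text{ on }\mathbb R^d\bigr\}\ge0 .
$$
It is positive when the estimate can report a negative slope along a direction in which the function never decreases.

**Lemma A.1 (Displacement and defect).** For every $\kappa\ge1$,
$$
\rho_\nu(\kappa)=\sup_{f\in\mathcal F_{1,\kappa}}\bigl\|(\nabla f)^{-1}(Gf(0))\bigr\|, \tag{8}
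$$
$$
(\kappa-1)\omega(\nu)-\|m_\nu\|\le\rho_\nu(\kappa)\le\kappa\|\nu\|/2 . \tag{9}
$$

*Proof.* Take $\mu=\gamma=1$ and translate the zero to the origin. If $Gf(0)=0$, then $x^\star=(\nabla f)^{-1}(Gf(0))$. Conversely, for any $f\in\mathcal F_{1,\kappa}$, the function $f-\langle Gf(0),\cdot\rangle$ lies in the same class. Its mean estimate vanishes at the origin, and its minimizer is $(\nabla f)^{-1}(Gf(0))$. This proves (8).

At a zero $x$, strong convexity and (7) give $\|x-x^\star\|\le\|\nabla f(x)\|\le\kappa\|\nu\|/2$.

For the lower bound, take $v,h$ as in the definition of $\omega$, and let $f=\frac12\|\cdot\|^2+(\kappa-1)h$. The point $z=(\nabla f)^{-1}(Gf(0))$ solves
$$
z+(\kappa-1)\nabla h(z)=m_\nu+(\kappa-1)Gh(0).
$$
Since $\partial_vh(z)\ge0$, we get $\langle v,z\rangle\le\|m_\nu\|+(\kappa-1)\langle v,Gh(0)\rangle$. Now apply (8). ∎

**Lemma A.2 (Extension from the ball).** Let $h\in C^1(\mathbb R^d)$ be convex on $\mathbb B$, with $\partial_vh\ge0$ on $\mathbb B$. Then, on $\mathbb B$, $h$ is a uniform limit of convex $C^\infty$ functions on $\mathbb R^d$ that have bounded gradients and Hessians and are nondecreasing along $v$. If $\omega(\nu)=0$, it follows that
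$$
\langle v,Gh(0)\rangle\ge0. \tag{10}
$$

*Proof.* Take the supremum of the tangent planes of $h$ at points of $\mathbb B$. This function equals $h$ on $\mathbb B$. It is globally convex, Lipschitz and nondecreasing along $v$. Its mollifications have the stated properties. Each becomes $1$-smooth after multiplication by a positive constant, so each satisfies (10) when $\omega(\nu)=0$. Pass to the limit. ∎

## Appendix B. Proof of Theorem 3.1

Rescale so that $\mu=1$ and $L=\kappa$.

*Upper bound.* Put $Z=x^\gamma-x^\star+\gamma U$ and $S=\nabla f(x^\star+Z)$, so that $\mathbb ES=0$. Every $f\in\mathcal F_{1,\kappa}$ satisfies
$$
(1+\kappa)\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\kappa\|x-x'\|^2+\|\nabla f(x)-\nabla f(x')\|^2
$$
(Nesterov, 2004, Theorem 2.1.12). Apply this at $x^\star+Z$ and $x^\star$ and take expectations:
$$
\kappa\,\mathbb E\|Z\|^2\le(1+\kappa)\gamma\,\mathbb E\langle S,U\rangle-\mathbb E\|S\|^2\le\frac{(1+\kappa)^2}{4}\gamma^2\,\mathbb E\|U\|^2 .
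$$
Since $\mathbb E\|Z\|^2=\|x^\gamma-x^\star\|^2+\gamma^2\mathbb E\|U\|^2$, the upper bound follows.

*Lower bound.* The function (2) is $\frac12\|x\|^2+(\kappa-1)H_\theta(x)$ with $\theta=\kappa^{-1/2}$. It belongs to $\mathcal F_{1,\kappa}$ and has $x^\star=0$. By (6),
$$
-\partial_1H_\theta(x)\ge\frac{\theta}{1+\theta^2}\,(\|y\|-\theta x_1)\qquad\text{for all }x.
$$
In the first case of (6), the left side is the positive part of the right side. In the second case, the inequality reduces to $-x_1\ge\theta\|y\|$.

By symmetry and uniqueness, $x^\gamma=(a,0)$ for some $a$. The equation $\partial_1f_\gamma(x^\gamma)=0$ gives
$$
a\ge\frac{(\kappa-1)\theta}{1+\theta^2}\,\bigl(\gamma\,\mathbb E\|Y\|-\theta a\bigr).
$$
Equivalently, $(1+\kappa\theta^2)a\ge(\kappa-1)\theta\gamma\,\mathbb E\|Y\|$. Substitute $\theta=\kappa^{-1/2}$. ∎

## Appendix C. The classification

### C.1 Proof of Theorem 4.1

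*(a) implies (b).* Replacing $f$ by $u\mapsto f(x+\gamma u)$, we may take $x=0$ and $\gamma=1$. By mollification we may assume $f\in C^1$. Write
$$
B(z,u)=f(z)-f(u)-\langle\nabla f(u),z-u\rangle .
$$
We claim that $\int k(u)B(z,u)\,du\ge0$ for every $z$.

Let $k^\epsilon=k*\eta_\epsilon$, where $\eta_\epsilon$ is a nonnegative mollifier. Its ray integrals are $K^\epsilon_v=K_v*\eta_\epsilon$, which are nonnegative at every point for every $v$. Fix a unit vector $v$ and put $\phi(r)=f(z+rv)$. Then
$$
p(r):=r^{d-1}B(z,z+rv)=r^{d-1}\int_0^r[\phi'(r)-\phi'(t)]\,dt
$$
is continuous and nondecreasing, with $p(0)=0$. Fubini's theorem gives
$$
\int_0^\infty k^\epsilon(z+rv)\,p(r)\,dr=\int_0^\infty K_v^\epsilon(z+tv)\,dp(t)\ge0 .
$$
Integrate over $v$ in polar coordinates centered at $z$, and let $\epsilon\to0$. This proves the claim.

By (3) and $\int k=1$,
$$
f(z)-f(0)-\langle Gf(0),z\rangle=\int k(u)B(z,u)\,du-\int k(u)B(0,u)\,du .
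$$
On $\mathbb B$ we have $0\le B(0,u)\le\min\{2M,L/2\}$. Hence (5) holds with $C=2\|k\|_{L^1}$.

*(b) implies (c), and (c) implies (d).* At a zero $x$, apply (5) with $z=x^\star$. This gives $\frac\mu2\|x-x^\star\|^2\le CL\gamma^2$, so $\rho_\nu(\kappa)\le\sqrt{2C\kappa}$. The second implication is immediate.

*(d) implies (a).* By (9), condition (d) forces $\omega(\nu)=0$. We show in two steps that $\omega(\nu)=0$ implies ray-positivity.

*Step 1: existence of the kernel.* Let $\zeta\perp v$. The three functions
$$
\tfrac12\langle\zeta,u\rangle^2,\qquad
\tfrac12\langle\zeta,u\rangle^2+\cos\langle\zeta,u\rangle,\qquad
\tfrac12\langle\zeta,u\rangle^2+\sin\langle\zeta,u\rangle
$$
are convex and constant along $v$. Applying (10) with both $v$ and $-v$ gives equality for each of them. Thus $\widehat\nu(\zeta)=\int e^{i\langle\zeta,u\rangle}\nu(du)$ is orthogonal to every $v\perp\zeta$. It follows that $\zeta_j\widehat\nu_l=\zeta_l\widehat\nu_j$, and hence $\partial_j\nu_l=\partial_l\nu_j$, for all $j,l$.

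The smooth field $\nu*\eta_\epsilon$ is therefore curl-free and equals $-\nabla k_\epsilon$ for a smooth function $k_\epsilon$. The field vanishes outside $(1+\epsilon)\mathbb B$. The complement of this ball is connected because $d\ge2$, so we may take $k_\epsilon=0$ there. Moreover, $\|\nabla k_\epsilon\|_{L^1}\le\|\nu\|$.

Functions with a common bounded support and uniformly bounded total variation form a relatively compact subset of $L^1$ (Ambrosio et al., 2000, Chapter 3). Any limit $k$ as $\epsilon\to0$ vanishes outside $\mathbb B$ and satisfies (3).

*Step 2: positivity along rays.* Fix $v$ and a nonnegative $\varphi\in C_c^\infty(\mathbb R^d)$. Define
$$
\Psi(u)=\int_0^\infty t\,\varphi(u-tv)\,dt .
$$
Integration by parts gives $\partial_v\Psi(u)=\int_0^\infty\varphi(u-tv)\,dt\ge0$ and $\partial_v^2\Psi=\varphi\ge0$. For $\epsilon>0$, set
$$
h(u)=\Psi(u)+\frac\epsilon2(\langle v,u\rangle+1)^2+\frac A2\|P_vu\|^2 .
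$$
The $vv$ entry of its Hessian is at least $\epsilon$, and $\nabla^2\Psi$ is bounded on $\mathbb B$. By the Schur complement criterion, $h$ is convex on $\mathbb B$ for large $A$. Also $\partial_vh\ge0$ on $\mathbb B$. Equations (10) and (3) give
$$
0\le\int k\,\partial_vh=\int\varphi\,K_v+\epsilon\int k(u)(\langle v,u\rangle+1)\,du .
$$
The right side does not involve $A$. Letting $\epsilon\to0$ shows that $\int\varphi K_v\ge0$, which is (4).

*The two orders.* If (a) fails, then $\omega(\nu)>0$, and (9) gives $\rho_\nu(\kappa)=\Theta(\kappa)$. If (a) holds, then (c) gives the upper bound, and Theorem 5.1 with $V=\|\nu\|$ gives the lower bound. The proof of Theorem 5.1 uses only Steps 1 and 2 from this subsection. ∎

### C.2 Proof of Corollary 4.2

Suppose $\nu$ is ray-positive. By (3), $k$ is almost everywhere constant on each connected component of the complement of $\operatorname{supp}\nu$.

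If the support is finite, its complement is connected. Then $k=0$ almost everywhere, contradicting $\int k=1$.

If the support lies in the unit sphere, then $k$ is constant on the open ball. It is thus the uniform density, and $\nu$ is the measure of (1) with uniform directions.

Finally, (4) shows that integrating $k$ over $u_2$ gives a probability density in the remaining variables. For $f(u)=u_1^3$, the first coordinate of $Gf(0)$ is then $3\int k(u)u_1^2\,du>0$, while $\nabla f(0)=0$. So the estimate is not exact on cubics.

In each of the three cases $\nu$ is therefore not ray-positive, and Theorem 4.1 applies. ∎

### C.3 Proof of Proposition 4.3

Since $\omega(\nu)>0$, Lemma A.2 supplies a unit vector $v$ and a convex $C^\infty$ function $h$, with bounded gradient and Hessian, such that
$$
\partial_vh\ge0,\qquad\langle v,Gh(0)\rangle<0. \tag{11}
$$
Let $\chi$ be a convex $C^\infty$ function of $P_vu$, with bounded gradient and Hessian, that equals $\frac12\|P_vu\|^2$ when $\|P_vu\|\le2$. We may assume $\langle v,G\chi(0)\rangle\le0$. Otherwise, replace $(v,h)$ by $(-v,\chi)$, which satisfies both this condition and (11).

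*Stability along $v$.* Let $\psi$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Add a large multiple of $\psi(\langle v,u\rangle)$ to $h$. Then $g(t)=\langle v,Gh(tv)\rangle$ satisfies $g(0)<0<g(3)$. Apply the mean value theorem between $0$ and the first positive zero of $g$. It gives $t$ with $g(t)<0$ and $g'(t)>0$. After translating $tv$ to the origin, (11) still holds, and the Jacobian $J$ of $Gh$ at $0$ satisfies $\langle v,Jv\rangle>0$.

*Stability across $v$.* Add $A\chi$ to $h$, with $A>0$. This preserves (11) and changes the Jacobian to $J+AP_v$. Its symmetric part is positive definite for large $A$.

*Scaling.* Let $h_1=h-\langle Gh(0),\cdot\rangle$. The origin is an attracting zero of $Gh_1$, and $\partial_vh_1\ge c$ for $c=-\langle v,Gh(0)\rangle>0$. Let $K$ bound the gradient and Hessian of $h_1$. Take
$$
f(x)=\frac{M\gamma}{K}\,h_1(x/\gamma)\qquad\text{or}\qquad f(x)=\frac{L\gamma^2}{K}\,h_1(x/\gamma).
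$$
Then $f(0)-f(-Rv)$ is at least $cMR/K$ or $cL\gamma R/K$, respectively. ∎

## Appendix D. Uniform lower bounds

### D.1 Proof of Theorem 5.1

**Lemma D.1 (Spread of a density).** Let $Y$ have a compactly supported probability density $p$ of bounded variation on $\mathbb R^l$, where $l\ge1$. For every $w$,
$$
\mathbb E\|Y-w\|\cdot\|Dp\|\ge l^2/(l+1).
$$

*Proof.* Let $A_t=\{p>t\}$, and let $r_t$ be the radius of a ball with volume $|A_t|$. By the isoperimetric inequality, the perimeter of $A_t$ is at least $l|A_t|/r_t$. Comparison with the ball centered at $w$ gives $\int_{A_t}\|y-w\|\,dy\ge\frac l{l+1}r_t|A_t|$.

By the coarea formula, $\|Dp\|$ is the integral of these perimeters over $t>0$. Cauchy–Schwarz now gives
$$
\mathbb E\|Y-w\|\cdot\|Dp\|\ge\frac{l^2}{l+1}\Bigl(\int_0^\infty|A_t|\,dt\Bigr)^2=\frac{l^2}{l+1}.\qquad∎
$$

The statement about ball averaging follows from Theorem 3.1. For the lower bound, suppose that $a>0$, $\kappa_j\to\infty$, $\|\nu^j\|\le V$ and $\rho_{\nu^j}(\kappa_j)\le a\sqrt{\kappa_j}$. Put
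$$
t=\frac{(d-1)^2}{2dV}.
$$
We must show $a\ge t$. Write $u=(u_1,y)$, and split vectors and measures in the same way.

*The limiting kernel.* Pass to a subsequence along which $\nu^j$ converges weak-$*$ to $\nu$. The limit satisfies Assumption 2.2 and $\|\nu\|\le V$. By (9), $\omega(\nu^j)\to0$. The defect is a supremum of weak-$*$ continuous functionals, so $\omega(\nu)=0$.

Steps 1 and 2 of Appendix C.1 give a kernel $k$ satisfying (3) and (4). By (4), the marginal $\bar k(y)=\int k(u_1,y)\,du_1$ is a probability density. By (3), $\|D\bar k\|\le V$. Put $q_w(y)=(\|y-w\|-t)_+$. Lemma D.1 with $l=d-1$ gives, for every $w$,
$$
\int u_1q_w(y)\,\nu_1(du)=\int\bar k\,q_w\ge\int\bar k(y)\|y-w\|\,dy-t\ge2t-t=t. \tag{12}
$$
The first equality follows from (3) by approximating $q_w$ uniformly with smooth functions of $y$.

*Centering.* Consider the continuous map $\Xi_j(w)=-\int\frac12q_w(y)^2\,\nu^j_y(du)$ on $\mathbb R^{d-1}$. The function $\frac12q_w^2$ is $1$-smooth, and its gradient at $y=0$ is within $t$ of $-w$. By (7), $\|w-\Xi_j(w)\|\le t+V/2$ for all $w$.

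Brouwer's theorem, applied to $w\mapsto w-\Xi_j(w)$, gives a point $w_j$ with
$$
\|w_j\|\le t+V/2,\qquad\int q_{w_j}^2\,d\nu^j_y=0. \tag{13}
$$
Pass to a further subsequence with $w_j\to w$.

*Two opposite cones.* Write $\kappa=\kappa_j$ and $\theta=t/(a\sqrt\kappa)$. Constants in $O(\cdot)$ below do not depend on $j$. Let $H^\pm$ be half the squared distance to the cone
$$
\{u:\|y-w_j\|\le t\pm\theta u_1\}.
$$
By (6), on the slab $|u_1|\le a\sqrt\kappa$,
$$
H^\pm(u)=\frac{(\|y-w_j\|-t\mp\theta u_1)_+^2}{2(1+\theta^2)},\qquad
|\partial_1H^\pm|=\theta\,\|\nabla_yH^\pm\|. \tag{14}
$$
For large $j$ the slab contains $\mathbb B$. Since $r\mapsto\frac12r_+^2$ is $1$-smooth, we have, uniformly on $\mathbb B$,
$$
(1+\theta^2)H^\pm(u)=\tfrac12q_{w_j}^2\mp\theta u_1q_{w_j}+O(\theta^2).
$$
Let $f^\pm=\frac12\|\cdot\|^2+(\kappa-1)H^\pm\in\mathcal F_{1,\kappa}$ and $p^\pm=\int f^\pm\,d\nu^j$. The expansion and (13) give
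$$
\|p_y^\pm\|=O(\sqrt\kappa),\qquad
p_1^--p_1^+=\frac{2t\sqrt\kappa}{a}\int u_1q_{w_j}\,d\nu^j_1+O(1). \tag{15}
$$

By (8), $p^\pm=z^\pm+(\kappa-1)\nabla H^\pm(z^\pm)$ for points with $\|z^\pm\|\le a\sqrt\kappa$. These points lie in the slab, so (14) yields
$$
|p_1^\pm-z_1^\pm|=\theta\,\|p_y^\pm-z_y^\pm\|=O(1).
$$
Hence $p_1^--p_1^+\le2a\sqrt\kappa+O(1)$. Compare this with (15), divide by $2\sqrt\kappa$, and let $j\to\infty$. By (12), we obtain $t^2/a\le a$. Thus $a\ge t$. ∎

### D.2 Proof of Theorem 5.2

Symmetrizing the law of $e$ does not change (1). After doing so, $Gh(0)=d\,\mathbb E[h(e)e]$, and this vanishes for even $h$. Since $m_\nu=0$, (9) gives $\rho_\nu(\kappa)\ge(\kappa-1)\omega(\nu)$.

*Part 1.* Let $S$ be the symmetrized support, so $|S|\le2n$. For a unit vector $v$, put
$$
A_v=\{P_ve':e'\in S,\ \langle v,e'\rangle\le0\}.
$$
We use a regularized squared distance in the manner of Lasry and Lions (1986). The function
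$$
\phi(z)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,A_v/2)^2
$$
is a maximum of affine functions on $v^\perp$. Let $h(u)$ be its Moreau envelope evaluated at $y=P_vu$. Then $h$ is convex, $1$-smooth and constant along $v$. Completing the square gives
$$
h(u)=\tfrac14\|y\|^2-\psi(y),\qquad
\psi(y)=\max_{z\in v^\perp}\Bigl\{\tfrac12\operatorname{dist}(z,A_v/2)^2-\|z-y/2\|^2\Bigr\}.
$$
Taking $z=y/2$ shows that $\psi(y)\ge\frac18\operatorname{dist}(y,A_v)^2$. If $y\in A_v$, then $\operatorname{dist}(z,A_v/2)\le\|z-y/2\|$, so $\psi(y)=0$. The quadratic term of $h$ is even. Therefore
$$
\omega(\nu)\ge d\,\mathbb E_e[\langle v,e\rangle\,\psi(P_ve)]\ge\frac d8\,\mathbb E_e\bigl[\langle v,e\rangle_+\operatorname{dist}(P_ve,A_v)^2\bigr]. \tag{16}
$$

Now let $v$ be uniform on the sphere, and fix $e\in S$. Put $\tau=1/(2\sqrt d)$ and $\lambda=(32n)^{-1/(d-1)}$. The variable $\langle v,e\rangle^2$ has mean $1/d$ and second moment at most $3/d^2$. The Paley–Zygmund inequality and symmetry give
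$$
\mathbb P(\langle v,e\rangle\ge\tau)\ge3/32 .
$$

For a fixed $b\ne0$, the ratio $\|P_vb\|^2/\|b\|^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Its density is $r^{(d-3)/2}$ times an increasing function of $r$, so its distribution function is at most $r^{(d-1)/2}$. Consequently,
$$
\mathbb P\bigl(\langle v,b\rangle>0,\ \|P_vb\|<\lambda\|b\|\bigr)\le\lambda^{d-1}/2=1/(64n).
$$

Take a union bound over $b=e-e'$ with $e'\in S\setminus\{e\}$. With probability at least $1/16$, we have $\langle v,e\rangle\ge\tau$ and none of these events occurs. In that case, every $e'\in S$ with $\langle v,e'\rangle\le0$ satisfies $\|e-e'\|\ge\langle v,e-e'\rangle\ge\tau$. Hence $\operatorname{dist}(P_ve,A_v)\ge\lambda\tau$. Averaging (16) over $v$ gives
$$
\omega(\nu)\ge\frac d8\cdot\frac1{16}\,\tau^3\lambda^2=\frac{\lambda^2}{2^{10}\sqrt d}.
$$

*Part 2.* The lower bound follows from Part 1 and Theorem 5.1 with $V=d$.

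For the upper bound, put $N_d=\binom{d+2}2$. If $d\le n<N_d$, use coordinate directions and (9). Otherwise, partition the sphere into at most $\lfloor n/N_d\rfloor$ Borel cells of diameter at most $\epsilon=C_dn^{-1/(d-1)}$.

By Carathéodory's theorem, the uniform measure on each cell can be replaced by a nonnegative measure on at most $N_d$ points of its closure, with the same moments of degree at most two. The resulting law has at most $n$ values and satisfies $d\,\mathbb E[ee^\top]=I$.

Let $f\in\mathcal F_{1,\kappa}$ and $\gamma=1$. On the closure of each cell, the $\kappa$-smooth function $e\mapsto\frac12[f(x+e)-f(x-e)]$ is within $\kappa\epsilon^2/2$ of an affine function. The product of an affine function with $e$ has the same integral under both measures on that cell. Hence, with $f_\gamma$ the ball average,
$$
\|Gf(x)-\nabla f_\gamma(x)\|\le d\kappa\epsilon^2 .
$$
Since $f_\gamma$ is $1$-strongly convex, every zero of $Gf$ is within $d\kappa\epsilon^2$ of $x^\gamma$. Theorem 3.1 gives $\rho_\nu(\kappa)\le\frac12\sqrt\kappa+d\kappa\epsilon^2$.

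*Part 3.* Let $v=d^{-1/2}(1,\dots,1)$, let $\bar u$ be the average of the coordinates of $u$, and put
$$
h(u)=\tfrac12\sum_{i=1}^d(u_i-\bar u)_+^2 .
$$
This function is convex, $1$-smooth and constant along $v$. Thus $\omega(\nu)\ge|\langle v,Gh(0)\rangle|$.

For random signs, let $m=\langle v,e\rangle$ be the average sign. Exactly $d(1+m)/2$ signs are positive, so $h(e)=\frac14(1+m)(1-m)^2$. Using $\mathbb Em^2=1/d$ and $\mathbb Em^4=(3d-2)/d^3$, we get
$$
\langle v,Gh(0)\rangle=d\,\mathbb E[m\,h(e)]=\tfrac d4\,(\mathbb Em^4-\mathbb Em^2)=-\beta_d .
$$

For a coordinate vector $e$, we have $h(e)=(d-1)^2/(2d^2)$ and $h(-e)=(d-1)/(2d^2)$. Every coordinate of $Gh(0)$ therefore equals $\beta_d$, and $\langle v,Gh(0)\rangle=\beta_d\sqrt d$. ∎

## Appendix E. Proof of Corollary 6.1

Fix $\gamma$, and write $\rho=\rho_\nu(\kappa)$ and $s=s(\nu)$.

*Upper bound.* At a corrupted zero $x$, the vector $b=G_\gamma f(x)$ has norm at most $s\Delta/\gamma$. The point $x$ is an exact zero for $f-\langle b,\cdot\rangle$, whose minimizer is within $\|b\|/\mu$ of $x^\star$. Hence
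$$
\|x-x^\star\|\le\gamma\rho+\frac{s\Delta}{\gamma\mu}.
$$
Take the infimum over $\gamma$.

*Lower bound.* Taking $\delta=0$ shows that the worst-case distance at radius $\gamma$ is at least $\gamma\rho$.

Next let $f=\frac\mu2\|\cdot\|^2$, so that $G_\gamma f(x)=\mu(x+\gamma m_\nu)$. For $\|\delta_0\|_\infty\le\Delta$, put $b=G_\gamma\delta_0(0)$ and $x^\pm=-\gamma m_\nu\mp b/\mu$. Then $x^\pm$ is a zero under the corruption $\pm\delta_0(\cdot-x^\pm)$. One of these two points has norm at least $\|b\|/\mu$. The worst-case distance is thus also at least $s\Delta/(\gamma\mu)$.

The larger of the two lower bounds is at least their geometric mean, which is $\sqrt{\rho s\Delta/\mu}$.

*Consequences.* The sensitivity $s$ is the supremum over unit vectors $v$ of the total variation of the scalar measure $\langle v,\nu\rangle$. Averaging over a uniform $v$ gives $s\ge c_d\|\nu\|/d$. For uniform directions, rotational symmetry gives $s=c_d$. The remaining three statements now follow from Theorem 5.1 with $V=\|\nu\|$, Theorem 3.1 and Theorem 4.1, respectively. ∎
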